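\documentclass[12pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\begin{document}
\title{On the form of the relative entropy for steady states of
non-reversible lattice diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
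We study circle-valued diffusions indexed by $\Z^d$, with additive noise and a
smooth, translation-invariant, finite-range drift which need not be a gradient.
We prove a Large Deviation Principle for the trajectory of the empirical field,
with an action of Dawson--G\"artner type. We then consider a steady state
towards which the relative entropy per site relaxes to zero, uniformly in the
initial condition and however slowly. We prove that such a state is weakly
Gibbsian for a continuous potential. The specific relative entropy with respect
to it exists, governs its large deviations, and equals the least action of a
trajectory arriving from the infinite past. The hypothesis holds whenever the
mixing time on the torus of side $n$ is $o(n)$, and for periodic gradient
systems at every temperature.
\end{abstract}

\section{Introduction}

MacLaurin and Faugeras \cite{MF} expressed the relative entropy with respect to
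the law of a diffusion as a supremum of time integrals involving its generator.
Their motivation was the study of finite-size effects in large networks, where
the relative entropy is a Large Deviations rate function and is hard to compute
from its definition. The integrals are those which Dawson and G\"artner
\cite{DG87} introduced for mean-field systems. Variational forms of the
mean-field rate function were obtained in \cite{BDF,Fischer}.

The difficulty is greater for a spatially extended network in its steady state.
The appropriate statistic is then the empirical field, which records the
frequencies of all local patterns, and the candidate rate function is the
relative entropy per site. If the drift is a gradient, the reversible steady
states are Gibbs measures and the theory is classical
\cite{FO,Olla,Georgii}. For a general drift there is no formula for the steady
state. It is not evident that the relative entropy per site exists, or that
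there is a Large Deviation Principle (LDP) at all.

Whether such states admit a thermodynamic description is an old question,
studied mostly for discrete spins; see the discussion in \cite{EFS}. K\"unsch
\cite{Kunsch} showed that if one translation-invariant steady state is
Gibbsian, then they all are. The Gibbs property has been proved by expansions
when the noise is strong \cite{LMS,MV}, and correlation inequalities give large
deviation results for the magnetisation of attractive systems \cite{LS}. A
different route, that of Freidlin and Wentzell \cite{FW}, derives the static
rate function from a dynamical one by minimising an action. It has been followed
for mean-field diffusions \cite{DG89} and for hydrodynamic density profiles
\cite{BG,MFT}. For the empirical field, van Enter, Fern\'andez, den Hollander
and Redig \cite{EFHR} computed the Hamiltonian of spin-flip dynamics and
proposed to study the associated action. For lattice diffusions, large
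deviations and specific entropy have been studied at the level of fields of
whole paths, where Girsanov's formula supplies a Gibbsian structure
\cite{Follmer,DRZ,BAS}.

In this paper we carry out both steps of the Freidlin--Wentzell route for the
empirical field of circle-valued diffusions with additive noise and a smooth
finite-range drift. The dynamical LDP holds for every such drift. The static
result requires that the relative entropy per site relax to zero. Under this
hypothesis we construct a continuous potential for the steady state, and we
represent the specific relative entropy as a minimum of time integrals involving
only the generator. We use no small parameter, reversibility or monotonicity. To
our knowledge the static results are new even for exponentially ergodic systems.

\section{Outline of Main Results}

Let $\Sp=\R/\Z$ and $\Omega=\Sp^{\Z^d}$, with shifts $(\theta^ix)_j=x_{i+j}$.
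Let $\M$ be the compact space of shift-invariant probability measures on
$\Omega$, with the weak topology. We write $\ip{\mu}{f}$ for an integral and
$R(\cdot||\cdot)$ for the relative entropy. Let $\D$ be the space of smooth
functions of finitely many spins, and $\D_0\subset\D$ the trigonometric
polynomials. We fix any $b\in\D$ and consider
\begin{equation}\label{eq:sde}
dX^i_t=b(\theta^iX_t)\,dt+dW^i_t,\qquad i\in\Z^d,
\end{equation}
where the $W^i$ are independent Brownian motions. Picard iteration gives a
unique solution. Its Feller semigroup is denoted by $P_t$, and its generator is
\[
\LL f=\sum_i\Big(\tfrac12\partial_i^2f+(b\circ\theta^i)\,\partial_if\Big),
\qquad f\in\D .
\]

Let $\Lambda_n=\{0,\dots,n-1\}^d$. Throughout, $N=n^d$. We identify
$\Omega_n=\Sp^{\Lambda_n}$ with the $n$-periodic configurations. The
\emph{periodic system} is \eqref{eq:sde} on $\Omega_n$, driven by
$(W^i)_{i\in\Lambda_n}$. It has a semigroup $P^n_t$, a smooth positive
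transition density $p^n_t(x,y)$ and a unique invariant probability measure. The
empirical field of $x\in\Omega_n$ is
\[
\hat\mu_n(x)=\frac1N\sum_{i\in\Lambda_n}\delta_{\theta^ix}\in\M .
\]
The role of the gradient is played by the finite sum
\[
Df=\sum_j(\partial_jf)\circ\theta^{-j},\qquad f\in\D .
\]

\begin{definition}
For a continuous path $\gamma:[s,t]\to\M$, the \emph{action} is
\begin{equation}\label{eq:action}
S_{s,t}(\gamma)=\int_s^t\sup_{f\in\D_0}\Big\{\frac{d}{du}\ip{\gamma_u}{f}
-\big\langle\gamma_u,\LL f+\tfrac12(Df)^2\big\rangle\Big\}\,du
\end{equation}
if $u\mapsto\ip{\gamma_u}{f}$ is absolutely continuous for every $f\in\D_0$, and
is $\infty$ otherwise. We put $S_{-\infty,0}=\sup_tS_{-t,0}$ and
\begin{equation}\label{eq:V}
V(\mu)=\inf\big\{S_{-\infty,0}(\gamma):\ \gamma\in C((-\infty,0];\M),\
\gamma_0=\mu\big\}.
\end{equation}
\end{definition}

\begin{theorem}\label{thm:dynamic}
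Let the periodic system start from $x^n\in\Omega_n$, where
$\hat\mu_n(x^n)\to\mu$. Then the paths
$\hat\gamma^n=(\hat\mu_n(X_t))_{0\le t\le T}$ satisfy an LDP in $C([0,T];\M)$ at
speed $N$. The rate function is good. It equals $S_{0,T}(\gamma)$ if
$\gamma_0=\mu$, and $\infty$ otherwise.
\end{theorem}

We treat periodic and infinite-volume steady states together.

\begin{definition}\label{def:steady}
A \emph{steady state} is a sequence $(\pi_n)$ of one of two kinds. Either each
$\pi_n$ is the invariant measure of $P^n_t$, or the $\pi_n$ are the marginals on
$\Lambda_n$ of one invariant probability measure of $P_t$. For $t\ge1$ let
\[
\kappa(t)=\limsup_{n\to\infty}\frac1N\sup_{x\in\Omega_n}
R\big(P^n_t(x,\cdot)\,||\,\pi_n\big).
\]
The steady state is \emph{relaxing} if $\kappa(t)\to0$ as $t\to\infty$.
\end{definition}

We shall see that $\pi_n$ always has a continuous positive density $\rho_n$. For
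$\mu\in\M$, let $\mu_{\Lambda_n}$ be its marginal and
$h(\mu)=\lim_nN^{-1}R(\mu_{\Lambda_n}||\mathrm{Leb})\in[0,\infty]$. Finally let
\[
\A=\bigcap_{t\ge0}\{\mu P_t:\mu\in\M\}
\]
be the attractor of the dynamics on $\M$. Our principal result is as follows.

\begin{theorem}\label{thm:static}
Let $(\pi_n)$ be a steady state.
\begin{enumerate}
\item[(i)] The function $V$ is lower semicontinuous, the infimum in
\eqref{eq:V} is attained, and $\{V=0\}=\A$. For closed $F\subset\M$,
\[
\limsup_{n\to\infty}N^{-1}\log\pi_n(\hat\mu_n\in F)\le-\inf_FV .
\]
\item[(ii)] Suppose that $(\pi_n)$ is relaxing. Then there is a continuous
$U:\Omega\to\R$ such that
\begin{equation}\label{eq:weakgibbs}
\lim_{n\to\infty}\frac1N\sup_{y\in\Omega}
\Big|\log\rho_n(y_{\Lambda_n})+\sum_{i\in\Lambda_n}U(\theta^iy)\Big|=0 .
\end{equation}
For every $\mu\in\M$,
\begin{equation}\label{eq:main}
\lim_{n\to\infty}\frac1NR(\mu_{\Lambda_n}||\pi_n)=h(\mu)+\ip{\mu}{U}=V(\mu).
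\end{equation}
Under $\pi_n$, the empirical field satisfies an LDP at speed $N$ with rate
function $V$. Moreover $\sup_{\mu\in\M}V(\mu P_t)\to0$ as $t\to\infty$.
\end{enumerate}
\end{theorem}

Property \eqref{eq:weakgibbs} is known as the weak Gibbs property \cite{PS}.
Parts (i) and (ii) together give a variational principle: the equilibrium states
of $U$, that is, the minimisers of $h+\ip{\cdot}{U}$, are exactly the elements
of $\A$.

Section \ref{sec:prelim} collects estimates which are uniform in the volume.
Theorem \ref{thm:dynamic} is proved in Section \ref{sec:dynamic} and Theorem
\ref{thm:static} in Section \ref{sec:static}. In Section \ref{sec:cor} we verify
the relaxation hypothesis for mixing systems and for gradient systems, and we
compare our results with earlier work. Two lemmas are proved in the Appendix.

\section{Preliminaries}\label{sec:prelim}

Let $r\ge1$ be such that $b$ depends only on the spins in $[-r,r]^d$, and let
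$L=\sum_j\|\partial_jb\|_\infty$. We write $|z-z'|$ for the distance on $\Sp$,
and $\|x-y\|_1=\sum_i|x_i-y_i|$ for configurations on a finite set. Constants
$C$ never depend on the side of a cube or on a configuration. A function on
$\Omega_\ell$ is also regarded as a function of $x\in\Omega$, through the
restriction $x_{\Lambda_\ell}$.

For $f$ on $\Omega$ and $x\in\Omega_n$ we set
$\Sigma_nf(x)=N\ip{\hat\mu_n(x)}{f}$. If $\LL^n$ is the generator of the
periodic system, then for $f\in\D$ and $n$ large,
\begin{equation}\label{eq:sums}
\partial_i\Sigma_nf=(Df)\circ\theta^i,\qquad \LL^n\Sigma_nf=\Sigma_n\LL f .
\end{equation}
We use the entropy inequality
\begin{equation}\label{eq:entineq}
\ip{m}{g}\le R(m||m')+\log\ip{m'}{e^g}.
\end{equation}
We also use the process-level form of Sanov's Theorem
\cite{FO,Olla,Georgii}: \emph{under Lebesgue measure on $\Omega_n$, the field
$\hat\mu_n$ satisfies an LDP in $\M$ at speed $N$ with good rate function $h$.}
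Adding a small independent uniform variable to each spin shows that
$\{h<\infty\}$ is dense in $\M$. The lower bound of this LDP therefore implies
that every $\mu\in\M$ is the limit of some sequence $\hat\mu_n(x^n)$.

The periodic system is \eqref{eq:sde} with periodic initial data and periodic
driving paths. The following standard pathwise estimate thus applies to it too.

\begin{lemma}\label{lem:speed}
Let $X$ and $Y$ solve \eqref{eq:sde}, with initial values and driving paths
which agree on a cube $B$ of side $\ell$. Then $|X^i_t-Y^i_t|\le(Lt)^k/k!$
whenever $i+[-kr,kr]^d\subset B$, and
\[
\sum_{i\in B}|X^i_t-Y^i_t|\le C(1+t)\,\ell^{d-1},
\]
where $C$ depends only on $b$ and $d$.
\end{lemma}
\begin{proof}
Let $e_k(t)$ be the largest distance at a site $i$ with
$i+[-kr,kr]^d\subset B$. Then $e_0\le1$ and
$e_k(t)\le L\int_0^te_{k-1}(u)\,du$, which gives the first claim. At most
$2dr\ell^{d-1}$ sites satisfy the condition for $k$ but not for $k+1$, and
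$\sum_k\min\{1,(Lt)^k/k!\}\le C(1+t)$.
\end{proof}

For $\ell\le n$, an \emph{$\ell$-packing} is a family of
$\lfloor n/\ell\rfloor^d$ disjoint cubes $B$ of side $\ell$ in the torus
$\Lambda_n$. It leaves at most $d\ell n^{d-1}$ sites uncovered. Given the
periodic system $X$, let $X^B$ be the $\ell$-periodic solution whose initial
values and driving paths on $B$ are those of $X$. When $X_0$ is deterministic
the $X^B$ are independent. By Lemma \ref{lem:speed},
\begin{equation}\label{eq:blocks}
\sum_B\sum_{i\in B}|X^i_t-X^{B,i}_t|\le C(1+t)N/\ell .
\end{equation}
For a function $F$ on $\Omega_\ell$ and $x\in\Omega_n$, the average of
$\sum_BF(x_B)$ over the $N$ translates of a packing is
\begin{equation}\label{eq:average}
\lfloor n/\ell\rfloor^d\,\ip{\hat\mu_n(x)}{F}.
\end{equation}

\begin{lemma}\label{lem:conc}
For fixed driving paths, the map $X_0\mapsto X_t$ of the periodic system is
$e^{Lt}$-Lipschitz for $\|\cdot\|_1$. For smooth $g$ on $\Omega_n$,
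\begin{equation}\label{eq:conc}
\log P^n_te^g\le P^n_tg+\tfrac12te^{2Lt}\sup|\nabla g|^2,
\end{equation}
where $|\nabla g|^2=\sum_i(\partial_ig)^2$.
\end{lemma}
\begin{proof}
Each row and each column of the Jacobian of the drift has absolute sum at most
$L$. Its $\ell^1$ and $\ell^2$ operator norms are thus at most $L$, and by
Gronwall's Lemma the flow is $e^{Lt}$-Lipschitz in both norms. Hence the
martingale $(P^n_{t-u}g(X_u))_{u\le t}$ has quadratic variation at most
$te^{2Lt}\sup|\nabla g|^2$. Its stochastic exponential gives \eqref{eq:conc}.
\end{proof}

The next estimate is uniform in time as well as in the volume. It is proved in
Section \ref{app:gradient}.

\begin{lemma}\label{lem:gradient}
There is $K\ge1$, depending only on $b$ and $d$, such that for all $n$, all
$i\in\Lambda_n$ and all $t\ge1$,
\[
|\partial_{x_i}\log p^n_t(x,y)|\le K,\qquad
|\partial_{y_i}\log p^n_t(x,y)|\le K .
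\]
\end{lemma}

For finite $\Lambda$, we call a probability measure on $\Sp^\Lambda$
\emph{regular} if it has a density $q$ with
$|\log q(y)-\log q(y')|\le K\|y-y'\|_1$. Such a density takes the value $1$, so
$|\log q|\le K|\Lambda|$. Regularity is preserved by products, mixtures,
marginals and weak limits. For $t\ge1$ the law $P^n_t(x,\cdot)$ is regular. By
Lemma \ref{lem:speed}, each finite marginal of $P_t(x,\cdot)$ is a limit of
marginals of periodic systems, so it is regular as well. Consequently every
steady state consists of regular measures.

For regular measures, a coupling gives a pointwise comparison of densities.

\begin{lemma}\label{lem:compare}
Let $Y,Y'$ be $\Omega_n$-valued random variables with regular densities $q,q'$.
If $\|Y-Y'\|_1\le\delta N$ almost surely, then
$\sup|\log q-\log q'|\le C\sqrt\delta\,N$, where $C$ depends only on $K$.
\end{lemma}
\begin{proof}
Put $\eta=\sqrt\delta$. We may assume that $0<\eta\le1/(2K)$, since for larger
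$\eta$ the bound $2KN$ suffices. Let $\phi$ be the probability density on $\Sp$
proportional to $e^{-|z|/\eta}$. Then
$\int e^{K|z|}\phi\le(1-K\eta)^{-1}\le e^{2K\eta}$, and by Jensen's inequality
$\int e^{-K|z|}\phi\ge e^{-2K\eta}$. By regularity, the function
$\tilde q(y)=\Exp\prod_i\phi(y_i-Y_i)$ satisfies
$|\log\tilde q-\log q|\le2K\eta N$. The same holds for $\tilde q'$, defined from
$Y'$. Since $\log\phi$ is $\eta^{-1}$-Lipschitz, the coupling gives
$|\log\tilde q-\log\tilde q'|\le\delta N/\eta$.
\end{proof}

\section{The Action using Block Approximations}\label{sec:dynamic}

In this section $T$ is fixed and $S=S_{0,T}$. Let $\D_T$ be the space of smooth
functions of $t\in[0,T]$ and finitely many spins. For $f\in\D_T$ define the
continuous functional
\[
G_f(\gamma)=\ip{\gamma_T}{f_T}-\ip{\gamma_0}{f_0}
-\int_0^T\big\langle\gamma_t,\partial_tf_t+\LL f_t+\tfrac12(Df_t)^2\big\rangle dt .
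\]
The following is the analogue of \cite[Lemma 4.8]{DG87}. It is proved in Section
\ref{app:dual}.

\begin{lemma}\label{lem:dual}
We have $S=\sup_{f\in\D_T}G_f$, and the level sets of $S$ are compact in
$C([0,T];\M)$.
\end{lemma}

The lower bound rests on the next lemma. To prove it we solve the
Hamilton--Jacobi equation on one block and average over translations. The
Hamiltonian is convex, so averaging preserves the inequality that we need. This
use of convexity is familiar from the mollification of subsolutions.

\begin{lemma}\label{lem:subsolution}
Let $\gamma\in C([0,T];\M)$ and $v\in\D_T$, and let the periodic system start
from $x^n$ with $\hat\mu_n(x^n)\to\gamma_0$. Then
\[
\liminf_{n\to\infty}\frac1N\log\Exp\exp\int_0^T\Sigma_nv_t(X_t)\,dt
\ \ge\ \int_0^T\ip{\gamma_t}{v_t}\,dt-S(\gamma).
\]
\end{lemma}
\begin{proof}
Here constants may depend on $T$ and $v$. For the $\ell$-periodic system put
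\[
u^\ell_t(x)=\log\Exp\Big[\exp\int_t^T\Sigma_\ell v_s(X_s)\,ds\ \Big|\ X_t=x\Big].
\]
By the Feynman--Kac formula $u^\ell$ is smooth, $u^\ell_T=0$, and
\begin{equation}\label{eq:hj}
\partial_tu^\ell+\LL^\ell u^\ell+\tfrac12|\nabla u^\ell|^2+\Sigma_\ell v=0 .
\end{equation}
Since $\Sigma_\ell v_s$ is $C$-Lipschitz for $\|\cdot\|_1$, Lemma
\ref{lem:conc} gives $|\partial_iu^\ell|\le C$.

Now regard \eqref{eq:hj} as an identity on $\Omega$. Periodisation affects only
the terms near the boundary of $\Lambda_\ell$, so
\[
|\LL^\ell u^\ell-\LL u^\ell|
+\Big|\Sigma_\ell v-\sum_{i\in\Lambda_\ell}v\circ\theta^i\Big|\le C\ell^{d-1}.
\]
Let $f=\ell^{-d}u^\ell\in\D_T$. Then $Df$ is the average over $j\in\Lambda_\ell$
of the functions $(\partial_ju^\ell)\circ\theta^{-j}$. By Jensen's inequality
and the shift invariance of $\gamma_t$,
\[
\ip{\gamma_t}{(Df_t)^2}\le\ell^{-d}\ip{\gamma_t}{|\nabla u^\ell_t|^2}.
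\]
Integrating \eqref{eq:hj} against $\ell^{-d}\gamma_t(dx)\,dt$ and using Lemma
\ref{lem:dual}, we obtain
\begin{equation}\label{eq:sub}
S(\gamma)\ge G_f(\gamma)\ge\int_0^T\ip{\gamma_t}{v_t}\,dt
-\ip{\gamma_0}{f_0}-C/\ell .
\end{equation}

Next take an $\ell$-packing of $\Lambda_n$. By \eqref{eq:blocks}, pathwise,
\begin{equation}\label{eq:split}
\Big|\int_0^T\Sigma_nv_t(X_t)\,dt-\sum_B\int_0^T\Sigma_\ell v_t(X^B_t)\,dt\Big|
\le CN\Big(\frac1\ell+\frac\ell n\Big).
\end{equation}
By independence, $|u^n_0(x^n)-\sum_Bu^\ell_0(x^n_B)|$ obeys the same bound.
Averaging over the translates of the packing as in \eqref{eq:average} gives
\[
\liminf_nN^{-1}u^n_0(x^n)\ge\ip{\gamma_0}{f_0}-C/\ell .
\]
We combine this with \eqref{eq:sub} and let $\ell\to\infty$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:dynamic}}

\emph{Upper bound.} Let $f\in\D_0$. By \eqref{eq:sums} and It\^o's formula,
$\ip{\hat\gamma^n_t}{f}$ is the sum of a bounded $C_f$-Lipschitz function of $t$
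and a martingale whose quadratic variation has derivative at most $C_f/N$. The
martingale is $N^{-1/2}$ times a Brownian motion run with a $C_f$-Lipschitz
clock. By Schilder's Theorem these real processes are exponentially tight.
Since $\M$ is compact and $\D_0$ has a countable basis, $\hat\gamma^n$ is
exponentially tight, uniformly in the initial condition.

Again by \eqref{eq:sums}, $\Exp\exp(NG_f(\hat\gamma^n))=1$ for $f\in\D_T$ and
$n$ large. Chebyshev's inequality, a finite covering and Lemma \ref{lem:dual}
give the upper bound on compact sets, and exponential tightness extends it to
closed sets. Thus for closed $F\subset C([0,T];\M)$,
\begin{equation}\label{eq:upper}
\limsup_{n\to\infty}\frac1N\log\sup_{x\in\Omega_n}
\Prob_x(\hat\gamma^n\in F)\le-\inf_FS .
\end{equation}
To include the constraint $\gamma_0=\mu$, we restrict $\gamma_0$ to shrinking
closed neighbourhoods of $\mu$ and use the compactness of the level sets.

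\emph{Lower bound.} Let $\gamma_0=\mu$ and $S(\gamma)<\infty$, and let $O$ be an
open set containing $\gamma$. Choose a compact set $\mathcal K$ with
$\Prob(\hat\gamma^n\notin\mathcal K)\le e^{-N(S(\gamma)+1)}$ for large $n$. The
functionals $\gamma'\mapsto\int_0^T\ip{\gamma'_t}{v_t}dt$, with $v\in\D_T$, are
continuous and separate paths. As $\mathcal K\setminus O$ is compact, there are
a finite vector $\Phi$ of such functionals and $\epsilon>0$ such that, with
$z=\Phi(\gamma)$,
\[
\mathcal K\cap\{|\Phi-z|\le3\epsilon\}\subset O .
\]
It therefore suffices to show that
\begin{equation}\label{eq:lower}
\liminf_{n\to\infty}N^{-1}\log\Prob\big(|\Phi(\hat\gamma^n)-z|\le3\epsilon\big)
\ge-S(\gamma).
\end{equation}

Fix $\delta\in(0,1)$, and put $\varrho=(S(\gamma)+3)/\epsilon$ and
$\eta=\min(\epsilon,\delta/\varrho)$. By \eqref{eq:split} we may fix $\ell$ so
that, for large $n$, we have $|\Phi(\hat\gamma^n)-Z_n|\le\eta$. Here $Z_n$ is a
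sum of $\lfloor n/\ell\rfloor^d$ independent vectors, each bounded by
$C\ell^d/N$. Let $\psi_n(\xi)=N^{-1}\log\Exp e^{N\xi\cdot Z_n}$. These functions
are Lipschitz uniformly in $n$. Lemma \ref{lem:subsolution}, applied to the
functionals $\xi\cdot\Phi$, thus shows that for large $n$
\[
\xi\cdot z-\psi_n(\xi)\le S(\gamma)+2\delta\qquad\text{for all }|\xi|\le\varrho .
\]
The function $\xi\cdot z-\psi_n(\xi)-\epsilon|\xi|$ vanishes at $0$ and is
negative when $|\xi|=\varrho$. It therefore attains its maximum over the ball at
an interior point $\xi_n$. For $z_n=\nabla\psi_n(\xi_n)$, the first-order
condition gives $|z_n-z|\le\epsilon$ and $\xi_n\cdot z_n\le\xi_n\cdot z$.

Under the probability with density $\exp N(\xi_n\cdot Z_n-\psi_n(\xi_n))$, the
summands of $Z_n$ are still independent. So $Z_n$ has mean $z_n$ and variance
$O(1/N)$ under this probability. It follows that
\[
\Prob(|Z_n-z_n|\le\eta)\ge(1-o(1))\,
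e^{-N(\xi_n\cdot z_n-\psi_n(\xi_n)+\varrho\eta)}
\ge(1-o(1))\,e^{-N(S(\gamma)+3\delta)} .
\]
On this event $|\Phi(\hat\gamma^n)-z|\le3\epsilon$. Letting $\delta\to0$ proves
\eqref{eq:lower}. \qed

\section{The Steady State using Conditional Entropies}\label{sec:static}

Fix a steady state $(\pi_n)$. For each fixed $t\ge1$, uniformly in
$y\in\Omega_n$,
\begin{equation}\label{eq:invariance}
\log\rho_n(y)=\log\int p^n_t(x,y)\,\pi_n(dx)+o(N).
\end{equation}
In the periodic case there is no error. In the other case we apply Lemmas
\ref{lem:speed} and \ref{lem:compare} with $\delta=C(1+t)/n$. They show that the
marginal of $P_t(x,\cdot)$ on $\Lambda_n$ has density
$p^n_t(x_{\Lambda_n},\cdot)e^{o(N)}$, uniformly in $x$. Integration against the
invariant measure gives \eqref{eq:invariance}.

We shall approximate $\log\rho_n$ by
\[
M^n_t(y)=\max_{x\in\Omega_n}\log p^n_t(x,y),\qquad t\ge1 .
\]
By the Chapman--Kolmogorov equation $M^n_t$ is nonincreasing in $t$, and by
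\eqref{eq:invariance},
\begin{equation}\label{eq:below}
\log\rho_n\le M^n_t+o(N).
\end{equation}
For fixed $t$, this function is nearly additive.

\begin{lemma}\label{lem:additive}
For $t\ge1$,
\[
\lim_{\ell\to\infty}\limsup_{n\to\infty}\ \sup_{y\in\Omega_n}
\big|N^{-1}M^n_t(y)-\ip{\hat\mu_n(y)}{\ell^{-d}M^\ell_t}\big|=0 .
\]
\end{lemma}
\begin{proof}
Take an $\ell$-packing, and start the periodic system at $x$. Let $Y'$ equal
$X^B_t$ on each block $B$, and let it consist of independent uniform spins on
the uncovered sites. Its density $\prod_Bp^\ell_t(x_B,y_B)$ is regular. By
\eqref{eq:blocks}, Lemma \ref{lem:compare} applies to $X_t$ and $Y'$ with
$\delta=C(1+t)/\ell+d\ell/n$. The maximum of the product over $x$ factorises, so
\[
\Big|M^n_t(y)-\sum_BM^\ell_t(y_B)\Big|\le C\sqrt\delta\,N .
\]
We conclude by \eqref{eq:average} and the bound $|M^\ell_t|\le K\ell^d$.
\end{proof}

It remains to reverse \eqref{eq:below} for large $t$. The defect is measured by
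the nonincreasing function
\[
\omega(t)=\limsup_{n\to\infty}\frac1N\max_{x,y\in\Omega_n}
\log\frac{p^n_t(x,y)}{\rho_n(y)} .
\]
While $\kappa(t)$ concerns the mean of this log-likelihood ratio, $\omega(t)$
concerns its maximum, including at exponentially unlikely $y$. The central step
of the paper is that the two have the same limit.

\begin{proposition}\label{prop:key}
For every steady state,
\[
\lim_{t\to\infty}\omega(t)=\lim_{t\to\infty}\kappa(t)=\inf_{t\ge1}\kappa(t).
\]
\end{proposition}
\begin{proof}
Clearly $\kappa\le\omega$. It is therefore enough to prove that, for $s\ge1$ and
integers $k\ge1$,
\begin{equation}\label{eq:key}
\omega(1+ks)\le\kappa(s)+\frac{C_s}{\sqrt k},\qquad
C_s=2K+\tfrac12se^{2Ls}K^2 .
\end{equation}
Fix $x,y\in\Omega_n$, and put $g_j=\log p^n_{1+js}(\cdot,y)$ for $0\le j\le k$.
By Lemma \ref{lem:gradient}, $|g_j|\le KN$ and $|\nabla g_j|^2\le K^2N$. Since
$e^{g_j}=P^n_se^{g_{j-1}}$, the formula
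\[
m_j(z,dz')=e^{g_{j-1}(z')-g_j(z)}P^n_s(z,dz')
\]
defines a Markov kernel. Let $Y_k=x$, and successively draw $Y_{j-1}$ from
$m_j(Y_j,\cdot)$. This is the bridge from $x$ to $y$, observed at intervals of
length $s$. The conditional entropy spent in one interval is
\[
r_j=\Exp\,R\big(m_j(Y_j,\cdot)\,||\,P^n_s(Y_j,\cdot)\big)
=\Exp g_{j-1}(Y_{j-1})-\Exp g_j(Y_j)\ \ge0 .
\]
The sum of the $r_j$ telescopes and is at most $2KN$. Choose $j$ with
$r_j\le2KN/k$, and write $g=g_{j-1}$. As all the terms are nonnegative,
\[
g_k(x)\le\Exp g(Y_{j-1}).
\]

In the chosen interval the bridge is close to the unconditioned dynamics.
Indeed, \eqref{eq:entineq} and \eqref{eq:conc}, applied to $\lambda g$ with
$\lambda>0$, give
\[
\lambda\,\Exp g(Y_{j-1})\le r_j+\lambda\,\Exp P^n_sg(Y_j)
+\tfrac12\lambda^2se^{2Ls}K^2N .
\]
Taking $\lambda=k^{-1/2}$, we find that
\[
g_k(x)\le\max_zP^n_sg(z)+C_sN/\sqrt k .
\]
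Finally, by \eqref{eq:entineq} and then \eqref{eq:invariance} at time
$1+(j-1)s$,
\[
P^n_sg(z)\le R\big(P^n_s(z,\cdot)||\pi_n\big)+\log\ip{\pi_n}{e^g}
\le\kappa(s)N+\log\rho_n(y)+o(N).
\]
The error is uniform in $x,y,z$, because $j$ takes at most $k$ values. Since
$g_k(x)=\log p^n_{1+ks}(x,y)$, this proves \eqref{eq:key}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:static}}

\emph{Part (i).} Let
$V_t(\mu)=\inf\{S_{-t,0}(\gamma):\gamma_0=\mu\}$. This is nondecreasing in $t$.
By Lemma \ref{lem:dual} it is lower semicontinuous and the infimum is attained.
If $\sup_tV_t(\mu)<\infty$, a diagonal subsequence of minimisers converges
locally uniformly to a path on $(-\infty,0]$ with action at most
$\sup_tV_t(\mu)$. Hence $V=\sup_tV_t$, the infimum in \eqref{eq:V} is attained,
and $V$ is lower semicontinuous.

For closed $F\subset\M$ and $t\ge1$, \eqref{eq:invariance} and \eqref{eq:upper}
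give
\[
\limsup_nN^{-1}\log\pi_n(\hat\mu_n\in F)\le-\inf_FV_t .
\]
As $F$ is compact, $\inf_FV_t$ increases to $\inf_FV$. This is the stated bound.

We claim that $S_{0,T}(\gamma)=0$ if and only if $\gamma_t=\gamma_0P_t$ for all
$t\le T$. Sufficiency follows from It\^o's formula and \eqref{eq:action}.
Conversely, suppose that the action vanishes. Start from $x^n$ with
$\hat\mu_n(x^n)\to\gamma_0$, and let $f\in\D$. By Lemma \ref{lem:speed},
$P^n_tf-P_tf\to0$ uniformly on $\Omega_n$. So the mean of
$\ip{\hat\gamma^n_t}{f}$ tends to $\ip{\gamma_0P_t}{f}$. By \eqref{eq:sums} and
\eqref{eq:conc}, any fixed deviation from this mean has exponentially small
probability in $N$. But by Theorem \ref{thm:dynamic},
$\ip{\hat\gamma^n_t}{f}$ lies in any given neighbourhood of $\ip{\gamma_t}{f}$
with probability $e^{-o(N)}$. This proves the claim. It follows that
$\{V_t=0\}=\{\mu P_t:\mu\in\M\}$, and hence that $\{V=0\}=\A$.

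\emph{Part (ii): the potential.} Now $\omega(t)\to0$, by Proposition
\ref{prop:key}. Take $U_k=-\ell^{-d}M^\ell_t$, with first $t$ and then $\ell$
large. By \eqref{eq:below} and Lemma \ref{lem:additive}, we obtain continuous
functions $U_k$ of finitely many spins such that
\begin{equation}\label{eq:Uk}
\limsup_{n\to\infty}\ \sup_{y\in\Omega_n}
\big|N^{-1}\log\rho_n(y)+\ip{\hat\mu_n(y)}{U_k}\big|\le2^{-k}.
\end{equation}
We pass to a single function by the argument of Cuneo \cite{Cuneo}. By
\eqref{eq:Uk}, for some large $n_k$ the function
\[
F_k=n_k^{-d}\sum_{i\in\Lambda_{n_k}}(U_{k+1}-U_k)\circ\theta^i
\]
is bounded by $2^{2-k}$ on all of $\Omega$, since periodisation changes only a
vanishing fraction of its terms. Thus $U=U_1+\sum_{k\ge1}F_k$ is continuous. For
$\mu\in\M$ we have $\ip{\mu}{F_k}=\ip{\mu}{U_{k+1}-U_k}$, and therefore
$|\ip{\mu}{U-U_k}|\le2^{3-k}$. We apply this with $\mu=\hat\mu_n(y)$ in
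\eqref{eq:Uk} and let $k\to\infty$. This gives \eqref{eq:weakgibbs} with the
supremum restricted to $n$-periodic $y$. The uniform continuity of $U$ removes
the restriction.

Put $I=h+\ip{\cdot}{U}$. We have
\[
R(\mu_{\Lambda_n}||\pi_n)=R(\mu_{\Lambda_n}||\mathrm{Leb})
-\ip{\mu_{\Lambda_n}}{\log\rho_n},
\]
so \eqref{eq:weakgibbs} gives the first equality in \eqref{eq:main}. By
\eqref{eq:weakgibbs}, the process-level Sanov Theorem and Varadhan's Lemma,
$\hat\mu_n$ satisfies an LDP under $\pi_n$ with rate function $I$.

\emph{Part (ii): identification.} Comparing the lower bound of this LDP with the
upper bound of part (i), on shrinking neighbourhoods of a point, gives $V\le I$.

For the converse let $t\ge1$, and let $\gamma$ be a path on $[-t,0]$ with
$\gamma_0=\mu$. Choose $x^n$ with $\hat\mu_n(x^n)\to\gamma_{-t}$, and let $F$ be
a closed neighbourhood of $\mu$. By Theorem \ref{thm:dynamic} and the definition
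of $\omega$,
\[
-S_{-t,0}(\gamma)\le\liminf_nN^{-1}\log P^n_t\big(x^n,\{\hat\mu_n\in F\}\big)
\le\omega(t)-\inf_FI .
\]
Shrinking $F$ and minimising over $\gamma$, we obtain
\[
V_t\le V\le I\le V_t+\omega(t).
\]
Hence $I=V$. Since $V_t(\mu P_t)=0$, we also have $V(\mu P_t)\le\omega(t)$ for
every $\mu\in\M$. \qed

\section{Some Corollaries}\label{sec:cor}

We now give conditions under which a steady state is relaxing. The first two
refer only to the dynamics. Let $\tau_n$ be the mixing time of the periodic
system, that is, the least $t\ge1$ such that
$\|P^n_t(x,\cdot)-P^n_t(x',\cdot)\|_{TV}\le1/2$ for all $x,x'$.

\begin{corollary}\label{cor:mixing}
Suppose that one of the following holds.
\begin{enumerate}
\item[(a)] $\liminf_{n\to\infty}\tau_n/n=0$.
\item[(b)] There is a function $\delta(t)$, tending to $0$ as $t\to\infty$, such
that for all $f\in\D$ and $x,x'\in\Omega$,
\[
|P_tf(x)-P_tf(x')|\le\delta(t)\sum_i\|\partial_if\|_\infty .
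\]
\end{enumerate}
Then every steady state is relaxing, so that Theorem \ref{thm:static}(ii)
applies to it. The semigroup $P_t$ has exactly one invariant measure $\nu$ in
$\M$, and $\nu$ is the only zero of $V$. For every $\mu\in\M$,
\[
\lim_{n\to\infty}\frac1NR(\mu_{\Lambda_n}||\nu_{\Lambda_n})
=\inf\Big\{S_{-\infty,0}(\gamma):\ \lim_{t\to-\infty}\gamma_t=\nu,\
\gamma_0=\mu\Big\}.
\]
\end{corollary}
\begin{proof}
Let $\mathcal W$ be the Wasserstein distance for the cost $\|\cdot\|_1$, and put
\[
w(t)=\limsup_{n\to\infty}N^{-1}\sup_{x,x'}
\mathcal W\big(P^n_t(x,\cdot),P^n_t(x',\cdot)\big).
\]
By Lemma \ref{lem:speed}, $w(t)$ is unchanged if the periodic laws are replaced
by the marginals of the infinite system on $\Lambda_n$. Under (b), Kantorovich
duality gives $w(t)\le\delta(t)$. Under (a), two $\ell$-periodic systems can be
coupled to agree at time $k\tau_\ell$ with probability at least $1-2^{-k}$.
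Doing so on each block of an $\ell$-packing, we find from \eqref{eq:blocks} that
\[
w(k\tau_\ell)\le2^{-k}+C(1+k\tau_\ell)/\ell .
\]
In both cases $\inf_{t\ge1}w(t)=0$.

For $t\ge1$, the function $g=\log(p^n_t(x,\cdot)/\rho_n)$ is $2K$-Lipschitz and
satisfies $\ip{\pi_n}{g}\le0$. Therefore
\[
R\big(P^n_t(x,\cdot)||\pi_n\big)\le2K\,\mathcal W\big(P^n_t(x,\cdot),\pi_n\big).
\]
By Lemma \ref{lem:speed}, $\mathcal W(\pi_nP^n_t,\pi_n)=o(N)$. Hence
$\kappa(t)\le2Kw(t)$, and Proposition \ref{prop:key} shows that
$\kappa(t)\to0$.

If $\mu,\mu'\in\A$, then
$\mathcal W(\mu_{\Lambda_n},\mu'_{\Lambda_n})\le(w(t)+o(1))N$ for every $t$.
Testing against $\Sigma_nf$, with $f\in\D$, gives
$|\ip{\mu}{f}-\ip{\mu'}{f}|\le w(t)\|Df\|_\infty$, so $\mu=\mu'$. The set $\A$
is nonempty by compactness, is mapped into itself by $P_t$, and contains every
invariant measure in $\M$. So $\A=\{\nu\}$, with $\nu$ as stated. Finally, if
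$S_{-\infty,0}(\gamma)<\infty$, then $V(\gamma_t)$ is at most the action spent
before time $t$, which tends to $0$ as $t\to-\infty$. By lower semicontinuity
$\gamma_t\to\nu$. The last formula now follows from \eqref{eq:main}.
\end{proof}

\begin{remark}
Condition (b) with an exponential $\delta$ is a usual formulation of exponential
ergodicity for lattice systems, as in \cite{Liggett}. The proof uses only that
$\inf w=0$. This is a form of convergence in Ornstein's $\bar d$ distance, which
Steif \cite{Steif} studied for spin systems.
\end{remark}

Relaxation is also compatible with the coexistence of phases.

\begin{corollary}\label{cor:gibbs}
Let $H\in\D$, and suppose that for large $n$ the invariant density of the
periodic system is proportional to $e^{-\Sigma_nH}$. This is so, for any $H$, if
$b=-\frac12DH$. Then the periodic steady state is relaxing, and
\[
V(\mu)=h(\mu)+\ip{\mu}{H}-\min_{\mu'\in\M}\big(h(\mu')+\ip{\mu'}{H}\big).
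\]
In particular $\A$ is the set of equilibrium states of $H$.
\end{corollary}
\begin{proof}
Take an $\ell$-packing. Let $\Gamma$ consist of the uncovered sites, together
with a boundary layer of each block which is wider than the range of $H$. Then
$|\Gamma|\le CN/\ell+o(N)$. Given the spins in $\Gamma$, the measure $\pi_n$ is
a product over the blocks. Each factor has a density bounded above and below by
positive constants depending only on $\ell$ and $H$. By bounded perturbation
\cite{HS87} and tensorisation, this conditional law satisfies a logarithmic
Sobolev inequality with a constant $c_\ell$ independent of $n$ and of the
conditioning.

For $t\ge1$ let $m_t=P^n_t(x,\cdot)$ and $e(t)=R(m_t||\pi_n)$. The marginals of
$m_t$ and $\pi_n$ on $\Gamma$ are regular, so their relative entropy is at most
$2K|\Gamma|$. The chain rule for relative entropy and the entropy dissipation
identity then give
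\[
e(t)\le2K|\Gamma|+c_\ell\int\Big|\nabla\log\frac{dm_t}{d\pi_n}\Big|^2dm_t
=2K|\Gamma|-2c_\ell\,e'(t).
\]
Since $e(1)\le2KN$, we obtain $\kappa(t)\le C/\ell+2Ke^{-(t-1)/(2c_\ell)}$. Thus
$\kappa(t)\to0$. The formula for $V$ follows from \eqref{eq:main}, the additive
constant being fixed by $\min V=0$.
\end{proof}

The fact that gradient dynamics is attracted to the equilibrium states is
classical, and is proved by the free energy method of Holley and Stroock
\cite{Holley,HS81}. Theorem \ref{thm:static} supplies such a free energy for
every relaxing steady state.

\subsection{Comparison with Earlier Results}

If the supremum in \eqref{eq:action} is restricted to functions of the spin
$x_0$, then $Df=f'$ and the integrand has the form found in \cite{DG87,MF}.
Functions of several spins account for the cost of creating spatial
correlations. Inequality \eqref{eq:sub} takes the place of
\cite[Eq.~(4.35)]{DG87}, which is also the inequality on which \cite{MF} relies.
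In \cite{MF} the relative entropy is split into conditional entropies along a
partition of time. Proposition \ref{prop:key} applies this splitting to a
bridge, and selects an interval of small cost, as one does in Freidlin--Wentzell
theory.

The usual passage from dynamic to static large deviations \cite{FW} then joins
nearby states at a small cost. That step is not available here. Under the
hypothesis of Theorem \ref{thm:static}(ii), $V$ is infinite at every measure
$\hat\mu_n(x)$, and these measures are dense in $\M$. Lemma \ref{lem:gradient}
and the concentration inequality \eqref{eq:conc} replace it.

The expansions of \cite{LMS,MV} give a stronger conclusion, a summable
interaction, under the stronger hypothesis of high noise. We prove only that $U$
is continuous, and we do not claim that the steady state is Gibbsian in the
Dobrushin--Lanford--Ruelle sense. Nor do we claim that every steady state is
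relaxing. For those which are not, our large deviation result is the upper bound
of Theorem \ref{thm:static}(i). The proof of Lemma \ref{lem:gradient} uses both
the compactness of the spins and the additivity of the noise.

\section{Appendix}

\subsection{Proof of Lemma \ref{lem:gradient}}\label{app:gradient}

We bound second derivatives from below by the maximum principle, in the manner
of Li and Yau \cite{LY} and Hamilton \cite{Hamilton}. Working with one
coordinate at a time makes the bound independent of the volume.

Let $u(t,\cdot)$ be $\log p^n_t$, as a function of one variable with the other
held fixed. Write $u_j,u_{ij}$ for its spatial derivatives, and let
$\mathbf b=(b\circ\theta^j)_{j\in\Lambda_n}$. For $t>0$,
\[
\partial_tu=\tfrac12\Delta u+\tfrac12|\nabla u|^2+c\cdot\nabla u+\chi .
\]
Here $(c,\chi)=(\mathbf b,0)$ for the variable $x$, and
$(c,\chi)=(-\mathbf b,-\operatorname{div}\mathbf b)$ for the variable $y$. Since
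$b$ is smooth and of finite range, there is $A$, independent of $n$ and $i$,
such that
\[
\sum_j(\partial_ic_j)^2\le A,\qquad\sum_j|\partial_i^2c_j|\le A,\qquad
|\partial_i^2\chi|\le A .
\]
Let $k(t)$ be the maximum of $-u_{ii}(t,\cdot)$ over $\Omega_n$ and
$i\in\Lambda_n$. By periodicity $k\ge0$. Along any circle in the $j$th
coordinate, $u_j$ has period $1$, vanishes somewhere, and has derivative at
least $-k$. Integrating from the preceding zero and to the following zero gives
\begin{equation}\label{eq:periodic}
|u_j|\le k(t).
\end{equation}
Differentiating the equation twice in the $i$th coordinate gives
\begin{multline*}
\partial_tu_{ii}=\tfrac12\Delta u_{ii}+(\nabla u+c)\cdot\nabla u_{ii}\\
+\sum_j\big(u_{ij}^2+2(\partial_ic_j)u_{ij}+(\partial_i^2c_j)u_j\big)
+\partial_i^2\chi .
\end{multline*}
At an index and a point where $k(t)$ is attained, $\nabla u_{ii}=0$ and
$\Delta u_{ii}\ge0$. Also
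$u_{ij}^2+2(\partial_ic_j)u_{ij}\ge\frac12u_{ij}^2-2(\partial_ic_j)^2$. The
function $k$ is locally Lipschitz on $(0,\infty)$, so by \eqref{eq:periodic},
for almost every $t$,
\[
k'\le-\tfrac12k^2+Ak+3A .
\]
The right side is at most $-k^2/4$ when $k\ge4A+3$. Thus if $k(t)>4A+3$, then
$k>4A+3$ on all of $(0,t]$. In that case $(1/k)'\ge1/4$ there, and
$k(t)\le4/t$. By \eqref{eq:periodic}, the lemma holds with $K=4A+4$. \qed

\subsection{Proof of Lemma \ref{lem:dual}}\label{app:dual}

Let $\tilde S=\sup_{f\in\D_T}G_f$. Suppose first that $S(\gamma)<\infty$. If $f$
is a finite sum of products $\phi(t)e(x)$, with $\phi$ smooth and $e\in\D_0$,
then integration by parts in time gives $G_f(\gamma)\le S(\gamma)$. Truncating
Fourier series extends this to all $f\in\D_T$. So $\tilde S\le S$.

Now suppose that $\tilde S(\gamma)<\infty$. Let $\|\cdot\|$ be the norm of
$L^2(\gamma_t(dx)\,dt)$, and write $G_f(\gamma)=J(f)-\frac12\|Df\|^2$, where $J$
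is linear. Scaling $f$ shows that $J(f)^2\le2\tilde S(\gamma)\|Df\|^2$. By the
Riesz Representation Theorem there is a function $a$ with
$\frac12\|a\|^2\le\tilde S(\gamma)$ and
\[
J(f)=\int_0^T\ip{\gamma_t}{a_tDf_t}\,dt .
\]
Taking $f=\phi(t)e(x)$ shows that $t\mapsto\ip{\gamma_t}{e}$ is absolutely
continuous, with derivative $\ip{\gamma_t}{\LL e+a_tDe}$. As $\D_0$ has a
countable basis, one null set of times serves for all $e\in\D_0$. The integrand
in \eqref{eq:action} is thus at most $\frac12\ip{\gamma_t}{a_t^2}$, and
$S(\gamma)\le\tilde S(\gamma)$.

The same formula gives, for $s<t$ and $e\in\D_0$,
\[
|\ip{\gamma_t}{e}-\ip{\gamma_s}{e}|
\le\|\LL e\|_\infty(t-s)+\|De\|_\infty\sqrt{2S(\gamma)(t-s)} .
\]
The level sets of $S$ are therefore equicontinuous. They are closed, because $S$
is a supremum of continuous functions. Since $\M$ is compact, they are compact.
\qed

\end{document}
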